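# How Small Can a Partial World Model Be? Tight Bounds on Affordances for Depth-$n$ Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Khetarpal et al. (2026) show that competence on depth-$n$ tasks implies a partial world model, and that such a model accelerates search when few actions are afforded. The first guarantee improves as $n$ grows, and the second as the number $k$ of afforded actions shrinks. We determine how far both can be pushed together. With $m\ge3$ states, the best $k$ actions per state lose $\Theta(\min\{1,\sqrt n\,k^{-2/(m-2)}\})$ in success probability in the worst case, for all $k$ up to exponential in $n$. With arbitrarily many states, a $d$-dimensional ball of controls and tasks lasting $n$ steps, the dependence on depth has a phase transition. A small fixed regret takes $\Theta(n^{1/3})$ actions for $d=2$, $\Theta(\sqrt{n\log n})$ for $d=3$, and $\Theta(n^{(d-1)/4})$ for $d\ge4$. The first two rates extend to arbitrary action sets up to logarithms. These lower bounds survive both distribution-robustness and correction by non-afforded actions. Finally, depth-two tasks with an "eventually" goal can force exponentially many affordances in the number of states.

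## 1. Introduction

An agent that plans over long horizons cannot consider every action at every step. Affordances address this by keeping a short list of actions at each state and modeling only their consequences (Khetarpal et al., 2020). In a multi-task setting, one list must serve many tasks.

Khetarpal et al. (2026) give two guarantees for this setting. Their Theorem 1 recovers the afforded transitions from an agent that is competent at depth $n$, with error of order $n^{-1/2}$. Their search analysis replaces $|\mathcal O|^L$ candidate plans of length $L$ by $k^L$, and their Theorem 2 protects this gain against missing actions. The gain rests on their Assumption 2, that $k\ll|\mathcal O|$.

The parameters $n$ and $k$ are not independent. A deeper task distinguishes more finely between actions, so a list that suffices at one depth can fail at a greater one. We ask for the smallest $k$ compatible with competence at depth $n$. Classical polytope approximation, with errors added over steps, gives $k=O(n^{(d-1)/2})$ when the actions have $d$ degrees of freedom. We show that this is never the right order for $d\ge2$. Our contributions are:

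1. **The optimal number of affordances for a fixed state space**, regardless of the number of actions (Theorem 1; Sec. 4.1).
2. **A phase transition at three degrees of freedom** for large state spaces. The bounds match in every dimension for a ball of controls, and up to logarithms for arbitrary action sets in dimensions two and three (Theorems 2 and 3; Sec. 4.2).
3. **An exponential lower bound for goals**, in an environment where a competent agent must afford almost every action (Theorem 4; Sec. 4.3).

## 2. Preliminaries

**Problem Setting.** An environment has a finite state set $\mathcal S$, abstract actions $\mathcal O$, a start state $s_0$, and transition *rows* $P(\cdot\mid s,o)$. The set $\mathcal O$ is finite except in Theorem 2. Policies may be randomized and depend on the history. The regret of $\pi$ on a task $T$ is
$$\mathbf R(\pi,T)=\sup_{\pi'}P_{\pi'}(\tau\models T)-P_\pi(\tau\models T).$$
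The comparator may use all actions, since otherwise pruning would be free by definition. As in Khetarpal et al. (2026), an agent is $(n,\zeta,\delta)$-optimal for a distribution of depth-$n$ tasks if its regret reaches $\zeta$ with probability at most $\delta$.

**Tasks.** An instruction that names an action trivially requires that action, so we consider tasks about states. They are built from outcomes $X(s\in g)$ and goals $F(s\in g)$. A goal is completed at the first visit to $g$ (Richens et al., 2025).

**Definition 1** (Outcome task): *A depth-$n$ outcome task is a set of accepted state sequences $(s_1,\dots,s_n)$, that is, a disjunction of sequences of $n$ outcomes.*

**Definition 2** (Goal tree): *A depth-$n$ goal tree has at most $n$ stages. Each stage has a nonempty target $g\subseteq\mathcal S$, determined by the states recorded so far. It ends at the first later time the state lies in $g$, and records that state. The task succeeds if all stages end and the record belongs to an accepted set.*

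Taking every target to be $\mathcal S$ gives the outcome tasks. Goal trees also include every sequence of $n$ outcomes and goals.

**Notation.** We write $H^2(p,q)=\sum_j(\sqrt{p_j}-\sqrt{q_j})^2$ for squared Hellinger distance, TV for total variation, and $B$ for the Euclidean unit ball. Constants $c,C$, and those hidden in $\lesssim,\gtrsim,\asymp$, depend only on $m$ or $d$. In lower bounds they may also depend on the correction rate defined next.

## 3. The Cost of Restricting to Affordances

**Definition 3** (Width and correction): *An affordance set $\mathcal{AF}\subseteq\mathcal S\times\mathcal O$ has width $k$ if it contains between one and $k$ actions at every state. A policy is restricted if it uses only afforded actions. For $\varepsilon_{\rm cor}\in[0,1)$, it is corrected if, after every history, it uses a non-afforded action with probability at most $\varepsilon_{\rm cor}$.*

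The corrected model of Khetarpal et al. (2026) spreads its correction uniformly. Ours may spend it on the best missing action.

**Definition 4** (Optimal loss): *For a class of environments and depth-$n$ tasks,*
$$\mathcal L(n,k)=\sup_{\text{environment}}\ \inf_{\mathcal{AF}\text{ of width }k}\ \sup_T\ \inf_{\pi\text{ restricted}}\mathbf R(\pi,T).$$
*A lower bound on $\mathcal L$ is robust if one communicating environment and one task force it on every width-$k$ affordance set and every corrected policy.*

An upper bound on $\mathcal L$ gives one affordance set that serves all tasks. A robust lower bound of $\zeta$ applies even when the set is chosen with knowledge of the task. Concentrating the task distribution on that task excludes $(n,\zeta,\delta)$-optimal agents of width $k$ for every $\delta<1$.

## 4. Theoretical Analysis

We first fix the number of states, then let it grow with the degrees of freedom fixed. We finish by showing that goals behave differently in the second regime.

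### 4.1 A Fixed State Space Needs Polynomially Many Affordances

**Theorem 1** (Optimal Width with $m$ States). *For environments with $m\ge3$ states and depth-$n$ goal trees,*
$$\mathcal L(n,k)\lesssim\min\{1,\ \sqrt n\,k^{-2/(m-2)}\}.$$
*For $n\ge C$ and $k\le e^{cn}$, a matching robust lower bound holds.*

See Appendix A.2 for the proof. For $e^{-cn}\le\zeta\le c$, the width needed for regret $\zeta$ is therefore
$$k=\Theta\big((n/\zeta^2)^{(m-2)/4}\big).$$
When $|\mathcal O|$ is far above this threshold, the assumption $k\ll|\mathcal O|$ can always be met. Below it the assumption can fail, since the hard environments have only $O(k)$ actions.

Two effects produce the fourth root. Mixing nearby actions cancels their errors to first order, and the remaining Hellinger errors accumulate like $\sqrt n$.

### 4.2 The Rate Changes at Three Degrees of Freedom

A robot may have many states and few controls. An environment is *$d$-control-affine* if $\mathcal O$ is the unit ball of $\mathbb R^d$ and each $P(s'\mid s,o)$ is affine in $o$.

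**Theorem 2** (Optimal Width for a Ball of Controls). *Let $d\ge2$, $n\ge3$ and $k\ge1$. For $d$-control-affine environments and depth-$n$ outcome tasks,*
$$\mathcal L(n,k)\asymp\min\{1,\ \kappa\,k^{-2/(d-1)}\},\qquad
\kappa=\begin{cases}n^{2/3}&d=2,\\ \sqrt{n\log n}&d=3,\\ \sqrt n&d\ge4.\end{cases}$$
*The lower bound is robust, and persists when $\mathcal O$ is replaced by a suitable subset of $2k$ actions.*

See Appendix A.3 for the proof. An extreme control can make some outcomes nearly impossible, and a mixture of its neighbors makes them slightly more likely. A deep task can detect this. In low dimension, these rare outcomes carry enough mass to dominate the loss.

The ball can be replaced by an arbitrary action set. An environment has *$d$ degrees of freedom* if the rows at each state lie in an affine space of dimension $d$. We assume no smoothness and no lower bound on probabilities.

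**Theorem 3** (Arbitrary Action Sets). *Let $a_2=\frac13$, and let $a_d=\frac{d-1}3-\frac2{d(d+1)}$ for $d\ge3$. For $\zeta\in(0,1)$, every environment with $d$ degrees of freedom has an affordance set of width*
$$O\big((n/\zeta^2)^{a_d}\log^C(2n/\zeta)\big)$$
*with which restricted policies achieve regret at most $\zeta$ on all depth-$n$ outcome tasks.*

See Appendix A.4 for the proof. Since $a_2=\frac13$ and $a_3=\frac12$, Theorem 2 shows that these two exponents of $n$ are optimal. The table gives the orders of the width at a small fixed regret.

| Degrees of freedom | Classical upper bound | Necessary; also sufficient for the ball | Sufficient for any action set |
|---|---|---|---|
| $d=2$ | $n^{1/2}$ | $n^{1/3}$ | $\tilde O(n^{1/3})$ |
| $d=3$ | $n$ | $\sqrt{n\log n}$ | $\tilde O(n^{1/2})$ |
| $d\ge4$ | $n^{(d-1)/2}$ | $n^{(d-1)/4}$ | $\tilde O(n^{a_d})$ |

### 4.3 Goals Can Force Exponentially Many Affordances

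Theorem 3 does not extend from outcomes to goals.

**Theorem 4** (Depth-Two Goals Defeat Pruning). *For every $\ell\ge1$ and $\zeta<1$, there is a communicating environment with $6\ell+4$ states, $2^\ell$ actions and two degrees of freedom, together with a distribution over tasks $\langle F(s\in g),X(s\in g')\rangle$, such that every restricted $(2,\zeta,\delta)$-optimal agent needs width at least $(1-\delta)2^\ell$.*

*Conversely, with $m$ states, width $m2^m(3n/\zeta)^m$ suffices for regret $\zeta$ on all depth-$n$ goal trees.*

See Appendix A.5 for the proof. At any fixed depth $n\ge2$ and fixed regret, the worst-case width is thus $2^{\Theta(m)}$. A goal has no deadline, so success can turn on ratios of tiny probabilities, and different tasks make different scales relevant. This lower bound concerns restricted policies, and we do not claim it under correction.

## 5. Related Work

Richens et al. (2025) extract world models from goal-conditioned policies. Cifuentes (2026) and Nayebi (2026) weaken the assumptions on the agent and its observations. These works take the available actions as given. Khetarpal et al. (2020) bound planning loss for a given affordance set, and Khetarpal et al. (2026) assume that a small set is available.

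Closest to our question, Zhou and Mannor (2025) select representative actions for a family of MDPs. They bound a one-step regret and multiply it by the effective horizon. Work on action quantization (Saldi et al., 2015; Sun et al., 2026) bounds value loss under continuity assumptions. Mutti et al. (2022) compress a policy space by covering state-action distributions. Egger et al. (2024) prune channel inputs using $\chi^2$ distance to the convex hull of those retained, which is close to our one-step criterion. To our knowledge, the rates and the phase transition above are new.

Our tools have classical sources. Euclidean polytope approximation is due to Dudley (1974) and Bronshteyn and Ivanov (1975). Trajectory-level Hellinger bounds have improved horizon dependence in imitation learning (Foster et al., 2024). The pairing of primal and dual volumes in our three-dimensional argument follows the idea of Arya et al. (2012), with weights added for rare outcomes.

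## 6. Discussion

Depth of competence limits how partial a world model can be. For fixed state spaces and for balls of controls, we determined this limit up to constants. Knowing the task in advance, or correcting at a fixed rate, changes only those constants.

Two questions remain open. For arbitrary action sets with $d\ge4$, we only place the exponent between $(d-1)/4$ and $a_d$. Also, Theorem 1's upper bound covers goal trees, whereas a disjunction of many goal sequences can pursue several targets at once and may need more actions. Our constructions use the true dynamics, so they describe what a learned affordance model could achieve at best.

## Impact Statement

These results are theoretical limits on action pruning. They suggest validating an affordance filter at the task depth at which it will be used.

## Appendix A. Theoretical Derivations

### A.1 Setup

**Lemma 1.** *Two $n$-step processes have conditional laws $p$ and $(1-\lambda)p+\lambda r$, where $p,r$ depend on the history and $\lambda\in[0,1]$. If $H^2(p,r)\le\varepsilon\le1/n$ after every history, the processes are within $7\lambda\sqrt{n\varepsilon}$ in TV.*

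*Proof.* Let $A=\{r>4p\}$. Then $r(A)\le4\varepsilon$ and $p(A)\le\varepsilon$. Off $A$ we have $(r-p)^2\le9p(\sqrt r-\sqrt p)^2$. The law $r'=r\mathbf 1_{A^c}+r(A)p$ therefore satisfies $\mathrm{TV}(r,r')\le4\varepsilon$ and
$$\chi^2(r'\|p)=\mathrm{Var}_p(\mathbf 1_{A^c}r/p)\le\mathbb E_p(\mathbf 1_{A^c}r/p-1)^2\le10\varepsilon.$$
Replacing $r$ by $r'$ throughout costs at most $4\lambda n\varepsilon$ in TV, by coupling. By the chain rule, the resulting process has KL divergence at most $10\lambda^2n\varepsilon$ from the first. Pinsker's inequality gives a total of at most $4\lambda n\varepsilon+\lambda\sqrt{5n\varepsilon}$. ∎

For a compact convex set $K$ of distributions, call $W\subseteq K$ an *$\varepsilon$-hull* if every $x\in K$ has some $y\in\operatorname{conv}W$ with $H^2(x,y)\le\varepsilon$.

Write $h_K(w)=\max_{x\in K}\langle w,x\rangle$. Part (a) below is the Bronshteyn–Ivanov bound. Part (b) refines it.

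**Lemma 2.** *Let $K\subseteq B\subset\mathbb R^d$ be nonempty, compact and convex, with $d\ge2$ and $0<\theta\le\beta\le1$. There is $W\subseteq K$ satisfying $h_K(w)-h_W(w)\le\theta|w|$:*

*(a) for all $w$, with $|W|\lesssim\theta^{-(d-1)/2}$;*

*(b) for all $w$ with $|w_d|\le\beta|w|$, with $|W|\lesssim\beta^{1/2}\theta^{-(d-1)/2}$.*

*Proof.* (a) Let $W$ be the nearest-point projections onto $K$ of a $\sqrt\theta$-net of the sphere of radius 2. Given a unit $w$ with maximizer $x$, choose $t\in[1,3]$ so that $z=x+tw$ lies on that sphere. Let $z'$ be a nearest net point and $x'$ its projection. Since $\langle z'-x',x-x'\rangle\le0$,
$$t\langle w,x-x'\rangle\le\langle z-z',x-x'\rangle-|x-x'|^2\le\theta/4.$$

(b) Multiply the last coordinate of $K$ by $\sqrt\beta$, and divide that of $w$ by $\sqrt\beta$. This preserves inner products and increases $|w|$ by a factor between $1$ and $\sqrt2$. The point $z$ in (a) now satisfies $|z_d|\le4\sqrt\beta$. Only this band needs a net, and it has one of the stated size. ∎

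### A.2 Proof of Theorem 1

**Lemma 3.** *For $\varepsilon\in(0,1]$, every compact convex set $K$ of distributions on $m\ge3$ points has a $C\varepsilon$-hull of size $O(\varepsilon^{-(m-2)/4})$.*

*Proof.* Put $d=m-1$ and assume $\varepsilon=2^{-J}$. Cover the simplex by the following convex cells. One coordinate is at least $1/m$. Each of the other $d$ has a scale $t_i=2^{-j_i}$ with $0\le j_i\le J$. It lies in $[t_i/2,t_i]$ if $j_i<J$, and in $[0,\varepsilon]$ if $j_i=J$.

Fix a cell meeting $K$, and relabel so that $t=t_d$ is its smallest scale. Dividing coordinate $i$ by $t_i\sqrt d$ maps the part of $K$ in this cell to a convex set $K'\subseteq B$. If two of its points differ by $v$ after rescaling, their distributions satisfy
$$H^2\lesssim\varepsilon+\sum_it_iv_i^2.$$
This includes the omitted coordinate, which is at least $1/m$ and changes by minus the sum of the other changes.

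Put $\theta=\sqrt\varepsilon$. It suffices to find $W\subseteq K'$ with
$$K'\subseteq\operatorname{conv}W+\theta B+\theta t^{-1/2}[-e_d,e_d].$$
Equivalently, we need $h_{K'}(w)-h_W(w)\le\theta|w|+\theta t^{-1/2}|w_d|$ for all $w$. When $|w_d|\le t^{1/4}|w|$, use Lemma 2(b) with $\beta=t^{1/4}\ge\theta$. Otherwise use Lemma 2(a) with accuracy $\theta t^{-1/4}$.

The two sets have $O(t^{1/8}\theta^{-(d-1)/2})$ points in total. At most $m(j+1)^d$ cells have $t=2^{-j}$, and $\sum_j(j+1)^d2^{-j/8}$ converges. ∎

**Upper bound.** Call a map $\mathcal S\to\mathcal O$ a *rule*. Following a rule during a stage with start $s$ and target $g$ gives an *exit law* on $g\cup\{\bot\}$, where $\bot$ means that the stage never ends. Since $\bot$ is impossible when $g=\mathcal S$, there are at most $m$ possible exits. Let $K_{s,g}$ be the convex hull of these laws.

A finite MDP with nonnegative terminal payoffs has an optimal deterministic stationary policy (Puterman, 1994, Ch. 7). By backward induction, every goal tree has an optimal policy that picks one rule per stage as a function of the record.

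Apply Lemma 3 to each $K_{s,g}$. By Carathéodory's theorem, each hull point is a mixture of the exit laws of at most $m$ rules. Afford every action used by these rules. There are at most $m2^m$ pairs $(s,g)$, so the width is $O(\varepsilon^{-(m-2)/4})$.

At each stage, a restricted policy can draw a retained rule so that its exit law is within $C\varepsilon$ of the optimal one in $H^2$. Lemma 1, applied to the records with $\lambda=1$, bounds the regret by $O(\sqrt{n\varepsilon})$. Take $\varepsilon\asymp k^{-4/(m-2)}$. If this is too large for the lemmas, the claimed bound is trivial.

**Lower bound.** Let $\mathcal S=\{1,\dots,m\}$, and choose $N=m^L$ with $2mk\le N\le2m^2k$. Pick unit vectors $\theta_1,\dots,\theta_N\in\mathbb R^m$, each with coordinate sum zero, such that
$$\langle\theta_i,\theta_j\rangle\le1-\gamma\quad(i\ne j),\qquad\gamma\asymp k^{-2/(m-2)}.$$
There are $N$ actions. At state 1, all have the uniform row. At every other state, action $j$ has row $\frac1m\mathbf 1+\frac1{2m}\theta_j$. All entries are at least $1/(2m)$, so the environment communicates and every stage ends almost surely.

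The score $f_i(s)=\frac12+\frac14\theta_i(s)-\frac1{8m}$ lies in $[0,1]$. Its mean under row $j$ is
$$\frac12-\frac{1-\langle\theta_i,\theta_j\rangle}{8m}.\tag{1}$$

A *draw* waits for state 1 and then records the next state. Under any policy its result is uniform and independent of the past. A *trial* waits for a state other than 1 and then records the next state. Each takes two stages.

Let $\nu$ be the largest odd integer at most $n/6$. Our assumptions on $n,k$ give $L\le\nu$. The task is as follows.

1. Make $L$ draws, defining a uniform index $i\in\{1,\dots,N\}$.
2. Make $\nu$ trials, with results $y_1,\dots,y_\nu$. Let $M$ be the probability that independent coins with biases $f_i(y_1),\dots,f_i(y_\nu)$ show a majority of heads.
3. Make $\nu$ draws, defining a uniform $Z\in\{m^{-\nu},2m^{-\nu},\dots,1\}$. Accept if $Z\le M$.

Its depth is at most $n$, and the success probability lies in $[\mathbb EM-m^{-\nu},\mathbb EM]$.

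For the analysis, toss each coin just after its trial, unseen by the agent. By (1), each coin has conditional probability of heads at most $1/2$, with equality under action $i$. The optimal value of $\mathbb E[M\mid i]$ is therefore $1/2$.

At least half of the actions are afforded at no state. For such an $i$, a corrected policy gives every coin a conditional probability at most $1/2-\Delta$, where $\Delta=(1-\varepsilon_{\rm cor})\gamma/(8m)$. Hence
$$\mathbb E[M\mid i]\le\Pr\big(\mathrm{Bin}(\nu,\tfrac12-\Delta)>\nu/2\big)\le\tfrac12-c\min\{1,\Delta\sqrt\nu\}.$$
The last step holds because the majority probability has derivative $\gtrsim\sqrt\nu$ at biases within $1/(4\sqrt\nu)$ of $1/2$.

The regret is at least $\frac c2\min\{1,\Delta\sqrt\nu\}-m^{-\nu}$. The last term is absorbed when $n$ is large and $k\le e^{cn}$ for a small enough constant $c$. ∎

### A.3 Proof of Theorem 2

Let $q=d-1$, and let $\sigma$ be the uniform probability measure on the unit sphere.

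**Upper bound.** Fix a state. Nonnegativity on the ball lets us write its rows as $P_o(j)=\mu_j(1-\langle u_j,o\rangle)$, with $\mu=P_0$ and $|u_j|\le1$. For unit $\theta$, set
$$\Gamma(\theta,r)=\sum_j\frac{\mu_jr^4}{r^2+|u_j-\theta|^2}.$$
This increases with $r$. Define $r(\theta)$ by $\Gamma(\theta,r(\theta))=1/(18n)$. Since $r^4/(r^2+4)\le\Gamma\le r^2$, we have $1/(18n)\le r(\theta)^2\le1/2$. Using $H^2\le\chi^2$ and $1-\langle u_j,\theta\rangle\ge|u_j-\theta|^2/2$ gives
$$H^2\big(P_\theta,P_{(1-r(\theta)^2)\theta}\big)\le4\Gamma(\theta,r(\theta))\le1/n.\tag{2}$$

The function $r(\cdot)$ is 1-Lipschitz. Indeed, the inequality
$$(r+\Delta)^2+(D+\Delta)^2\le(r^2+D^2)(1+\Delta/r)^4$$
implies $\Gamma(\theta',r+|\theta-\theta'|)\ge\Gamma(\theta,r)$.

Next we show that $r$ is rarely small. Put $p=\max\{1,q/3\}$. For $\rho\le1$, the Markov and Jensen inequalities give
$$\sigma\{r\le\rho\}\lesssim(n\rho^4)^p\sup_{u}\int\frac{d\sigma(\theta)}{(\rho^2+|u-\theta|^2)^p}\lesssim
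\begin{cases}n\rho^3&q=1,\\ n\rho^4\log(2/\rho)&q=2,\\(n\rho^4)^{q/3}&q\ge3.\end{cases}$$
Here we used that every ball of radius $t$ has $\sigma$-measure $O(t^q)$. With $\rho_0=\kappa^{-1/2}$, each bound is $O((\rho/\rho_0)^{q+1})$ for $\rho\le\rho_0$. Summing over dyadic $\rho$ yields
$$\int r^{-q}\,d\sigma\lesssim\kappa^{q/2}.\tag{3}$$

For $\lambda\le1/4$, take a maximal set $V$ of unit vectors $v$ whose spherical caps of Euclidean radius $\sqrt\lambda\,r(v)/4$ are disjoint. By the Lipschitz property, each cap contributes $\gtrsim\lambda^{q/2}$ to (3), so $|V|\lesssim(\kappa/\lambda)^{q/2}$. By maximality and the same property, every unit $w$ is within $\sqrt\lambda\,r(w)$ of $V$. For all unit $w,\theta$, it follows that
$$h_V(w)\ge1-\tfrac\lambda2r(w)^2\ge1-\lambda r(\theta)^2-\lambda|w-\theta|^2\ge(1-\lambda r(\theta)^2)\langle w,\theta\rangle.$$
Thus $(1-\lambda r(\theta)^2)\theta\in\operatorname{conv}V$. Affording $V$ lets a restricted policy realize the row $(1-\lambda)P_\theta+\lambda P_{(1-r(\theta)^2)\theta}$.

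By backward induction, an outcome task has an optimal policy that picks unit vectors as a function of the state history. By (2) and Lemma 1, imitating it in this way loses at most $7\lambda$. Take $\lambda=C\kappa k^{-2/q}$. If this exceeds $1/4$, the bound is trivial.

**Lower bound.** Choose $2k$ unit vectors $\theta_i$ such that the sets $\{o\in B:\langle o,\theta_i\rangle>1-\gamma\}$ are disjoint, with $\gamma\asymp k^{-2/q}$ and $\gamma\le1/2$.

We first allow a continuum of states. The start state moves to a uniform index $i\in\{1,\dots,2k\}$, and then to a hub. At the hub, action $o$ leads to a point $u$ of the sphere with density $1+\langle u,o\rangle$ relative to $\sigma$. That point returns to the hub. In $n$ steps there are $\nu=\lfloor(n-1)/2\rfloor$ such samples.

Given $i$, put $z=\langle u,\theta_i\rangle$, and let $\sigma_1$ be its law under $\sigma$. By symmetry, its law under action $o$ is $Q_{\langle o,\theta_i\rangle}$, where
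$$Q_b(dz)=(1+bz)\,\sigma_1(dz).$$
These laws increase stochastically with $b$. Put $a=1-(1-\varepsilon_{\rm cor})\gamma$. The task accepts on the event
$$E=\Big\{\prod_{t\le\nu}\frac{1+z_t}{1+az_t}>1\Big\},$$
which is increasing in every $z_t$.

The optimal value is $Q_1^{\otimes\nu}(E)$, attained by playing $\theta_i$. For at least half of the indices, every action afforded at the hub has $\langle o,\theta_i\rangle\le1-\gamma$. Under a corrected policy, each $z_t$ then has conditional law $Q_b$ for some $b\le a$. A monotone coupling bounds its success probability by $Q_a^{\otimes\nu}(E)$. The regret is therefore at least $\frac12\mathrm{TV}(Q_1^{\otimes\nu},Q_a^{\otimes\nu})$.

Let $D(t)=\mathrm{TV}(Q_1^{\otimes\nu},Q_{e^{-t}}^{\otimes\nu})$. Keeping a sample with probability $e^{-t}$, and otherwise redrawing it from $\sigma_1$, maps $Q_b$ to $Q_{be^{-t}}$. Data processing and the triangle inequality show that $D$ is subadditive.

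Since $\sigma_1\{1+z\le x\}\asymp x^{q/2}$ for $x\le1$, we have for $\eta\in(0,1]$
$$H^2(Q_1,Q_{1-\eta})\ge\frac{\eta^2}4\int\frac{z^2\,d\sigma_1}{1+z+\eta}\gtrsim
\begin{cases}\eta^{3/2}&d=2,\\ \eta^2\log(2/\eta)&d=3,\\ \eta^2&d\ge4.\end{cases}$$
This is $\gtrsim1/n$ when $\eta\ge1/(2\kappa)$. As TV between the products is at least $1-(1-H^2/2)^\nu$, we get $D(t)\gtrsim1$ for $t\ge1/\kappa$. Subadditivity gives $D(t)\gtrsim\min\{1,\kappa t\}$ for all $t>0$. Taking $t=-\log a\gtrsim\gamma$ proves the bound.

To make the environment finite, replace $u$ by its cell in a finite partition of the sphere. For any $\iota>0$, a fine enough partition approximates each of the $2k$ acceptance events, within $\sigma^{\otimes\nu}$-measure $\iota$, by a union of products of cells. Under every policy the samples have density at most $2^\nu$, so success probabilities change by at most $2^\nu\iota$.

To make it communicating, let each cell return to $s_0$ with probability $\iota$. This changes them by at most a further $n\iota$. Choose $\iota$ small enough. The comparator uses only the $2k$ actions $\theta_i$, which proves the last claim. ∎

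### A.4 Proof of Theorem 3

We prove that every compact convex set $K$ of distributions of dimension at most $d$ has a $C\varepsilon$-hull of size $O(\varepsilon^{-a_d}\log^C(2/\varepsilon))$, for dyadic $\varepsilon\le1/4$. The theorem follows by applying this to the convex hull of the rows at each state, replacing each hull point by at most $d+1$ rows, and using Lemma 1 with $\varepsilon\asymp\zeta^2/n$.

We induct on the dimension. Two endpoints suffice in dimension one, so set $a_1=0$. By John's theorem, we may identify a $d$-dimensional $K$ with a body satisfying $B\subseteq K\subseteq dB$. Its distributions are
$$P_x(j)=\mu_j\psi_j(x),\qquad\psi_j(x)=1-\langle u_j,x\rangle\in[0,d+1],\qquad|u_j|\le1.$$

**The induction step for $d\ne3$.** In these dimensions $a_d=\frac{d-1}{d+1}(1+a_{d-1})$. Put $b=a_d-a_{d-1}\in(0,1)$, so that $(1-b)(d-1)/2=a_d$.

Let $\Lambda=\log((d+1)/\varepsilon)$. Draw $j\sim\mu$, and draw $\log t$ uniformly from $[\log\varepsilon,\log(d+1)]$. Let $p(x,y)$ be the probability that the hyperplane $\{\psi_j=t\}$ strictly separates $x$ and $y$. For $v,v'\ge0$, splitting the integral of $1/(2\sqrt t)$ at $\varepsilon$ and applying Cauchy–Schwarz gives
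$$(\sqrt v-\sqrt{v'})^2\le2\varepsilon+|v-v'|\,\Big|\log\frac{\max(v,\varepsilon)}{\max(v',\varepsilon)}\Big|.$$
Consequently,
$$H^2(P_x,P_y)\le2\varepsilon+\Lambda\,|x-y|\,p(x,y).\tag{4}$$

The sets of hyperplanes separating two points form a range space of VC dimension $O_d(1)$. By the $\varepsilon$-net theorem (Haussler and Welzl, 1987), there are $O(\alpha^{-1}\log(2/\alpha))$ hyperplanes such that every pair with $p(x,y)>\alpha$ is strictly separated by one of them. Take $\alpha=\varepsilon^b/\Lambda$.

By Lemma 2(a), there is $W_0\subseteq K$ of size $O(\varepsilon^{-a_d})$ whose convex hull is within Euclidean distance $\varepsilon^{1-b}$ of every point of $K$. For each chosen hyperplane, add an inductively constructed hull of its intersection with $K$. The total size is as claimed.

Given $x\in K$, walk straight toward its nearest point $y\in\operatorname{conv}W_0$. Stop at the first chosen hyperplane that strictly separates $x$ from $y$, or at $y$ if there is none. Call the stopping point $x'$. No chosen hyperplane strictly separates $x$ from $x'$, so (4) gives $H^2(P_x,P_{x'})\le3\varepsilon$. Either $x'=y$, or $x'$ lies in a slice whose hull we included. The triangle inequality for $H$ completes the step.

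**The case $d=3$.** We use two published facts.

- *Barriers* (Nesterov and Nemirovskii, 1994). The interior of $K$ has a smooth convex barrier $\Phi$ with positive definite Hessian and the following properties. Put $E_z=\{v:v^\top\nabla^2\Phi(z)v\le1\}$. Then $z+E_z\subseteq K$. If $z'\in z+tE_z$ with $t<1$, then $(1-t)E_z\subseteq E_{z'}\subseteq E_z/(1-t)$. Finally, $\langle\nabla\Phi(z),y-z\rangle\le\vartheta$ for all $y\in K$, where $\vartheta=O(1)$.
- *Rolling balls* (Schütt and Werner, 1990). Let $K'\subset\mathbb R^3$ be convex with $\frac12B\subseteq K'\subseteq3B$. The boundary points that lie in no radius-$\rho$ ball contained in $K'$ have total area $O(\rho)$.

Let $G(z)=\sum_j\mu_j/\psi_j(z)$. For $x\in\partial K$, choose the largest dyadic $\eta\in[\varepsilon,1/2]$ for which $z=(1-\eta)x$ satisfies $\eta^2G(z)\le\varepsilon$. The value $\eta=\varepsilon$ qualifies, since $\psi_j(z)=\eta+(1-\eta)\psi_j(x)\ge\eta$. Then
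$$H^2(P_x,P_z)\le9\eta^2G(z)\le9\varepsilon.$$
By joint convexity of $H^2$, it suffices to put all these points $z$ in $\operatorname{conv}W$.

Points with $\eta$ above a small constant $\eta_0\le1/8$ lie in $(1-\eta_0)K$. By Lemma 2(a), this is inside the convex hull of $O(1)$ points of $K$. Now fix $\eta\le\eta_0$, and let $Z_\eta$ be the corresponding points. Doubling $\eta$ at most doubles $G$, so maximality gives
$$G(z)\ge\varepsilon/(8\eta^2)\qquad(z\in Z_\eta).\tag{5}$$

Choose a maximal family $z_1,\dots,z_N\in Z_\eta$ with disjoint ellipsoids $D_i=z_i+E_{z_i}/10$. By the barrier properties, the sets $z_i+E_{z_i}/4$ cover $Z_\eta$. Each lies in the convex hull of the six axis endpoints of $z_i+E_{z_i}$, which we add to $W$. It remains to bound $N$.

On $D_i$, any affine function nonnegative on $K$ is within a factor $1\pm\frac1{10}$ of its value at $z_i$. In particular, points of $D_i$ are at distance between $\eta/2$ and $4\eta$ from $\partial K$. Let $r_i\in[\eta,3]$ be the largest radius of a ball inside $K$ that meets $D_i$.

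*Primal volume.* Apply the rolling-ball fact to the inner parallel bodies of $K$ at distances up to $4\eta$, and integrate over the distance. The ellipsoids with $r_i<\rho$ then have total volume $O(\eta\rho)$. Summing over dyadic $\rho$,
$$\sum_i\operatorname{vol}(D_i)/r_i\lesssim\eta\log(1/\eta).\tag{6}$$

*Dual volume.* On $D_i$ we have $|\nabla\Phi|\asymp1/\eta$. The upper bound follows from the last barrier property. For the lower bound, take $x\in\partial K$. The first barrier property gives $\frac{d^2}{dt^2}\Phi(tx)\ge(1-t)^{-2}$. Integrate from $0$, using $|\nabla\Phi(0)|\le\vartheta$, the bound $1-t\le4\eta$ for $tx\in D_i$, and the smallness of $\eta_0$.

The gradient map is injective, so the sets $\nabla\Phi(D_i)$ are disjoint. Integrating $\det\nabla^2\Phi$ over $D_i$ shows that they have volumes $\asymp1/\operatorname{vol}(D_i)$.

Let $\hat u_j$ be the direction of $u_j$, chosen arbitrarily if $u_j=0$. On the unit sphere, define
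$$U(w)=\sum_j\frac{\mu_j}{\eta+|w-\hat u_j|^2},\qquad\text{so that}\quad\int U\,d\sigma\lesssim\log(1/\eta).$$
Take a ball of radius $r_i$ inside $K$, with center $y_*$, that contains a point $z_*\in D_i$. Put $e=(z_*-y_*)/r_i$. Suppose a halfspace contains $K$, has unit outer normal $w$, and has its boundary within $t$ of $z_*$. Then $\langle w,e\rangle\ge1-t/r_i$, and hence $|w-e|^2\le2t/r_i$.

This applies with $t\lesssim\eta$ when $w$ is the direction of any vector in $\nabla\Phi(D_i)$. It applies to $\hat u_j$ with $t\lesssim\psi_j(z_i)$ when $\psi_j(z_i)\le1/2$, because then $|u_j|\ge1/6$. For each such $w$ we obtain
$$\eta+|w-\hat u_j|^2\lesssim\psi_j(z_i)/r_i,$$
and the same bound is trivial when $\psi_j(z_i)>1/2$. By (5), $U(w)\gtrsim r_iG(z_i)\gtrsim r_i\varepsilon/\eta^2$.

The integral of $U(v/|v|)$ over $|v|\le C/\eta$ is $O(\eta^{-3}\log(1/\eta))$. Disjointness of the gradient images therefore gives
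$$\sum_ir_i/\operatorname{vol}(D_i)\lesssim\frac{\log(1/\eta)}{\varepsilon\eta}.\tag{7}$$

Cauchy–Schwarz with (6) and (7) yields $N\lesssim\varepsilon^{-1/2}\log(1/\varepsilon)$. Summing over dyadic $\eta$ gives a hull of size $O(\varepsilon^{-1/2}\log^2(1/\varepsilon))$. ∎

### A.5 Proof of Theorem 4

**Environment.** Fix $0<\omega<\min\{1/4,(1-\zeta)/3\}$ and put $q=\omega^2$. The actions are $J\in\{0,\dots,2^\ell-1\}$. The states are *hub* (the start), *win*, *done*, *lose*, and two ladders of $3\ell$ states each. The moves from *win* to *done*, and from *done* and *lose* to *hub*, are deterministic.

A ladder with parameter $p$ has junctions $i=0,\dots,\ell-1$ and gates $(i,b)$ for $b\in\{0,1\}$. It is entered at junction 0. At junction $i$, an action of parity $b$ leads to gate $(i,b)$. This gate advances to the next junction with probability $p^{b2^i}$, and otherwise returns to the hub. The first ladder has $p=q$ and ends in *win*. The second has $p=q^2$ and ends in *lose*.

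At the hub, action $J$:

- enters the first ladder with probability $\omega q^J$;
- moves to *lose* with probability $\omega^2q^{2J}$;
- enters the second ladder with probability $\omega^2$;
- otherwise stays at the hub.

The environment communicates and has two degrees of freedom.

**Tasks.** Draw $I$ uniformly from $\{0,\dots,2^\ell-1\}$. Let $g_I$ contain *win*, *lose*, and every gate $(i,b)$ in either ladder for which $b$ differs from bit $i$ of $I$. The task $\langle F(s\in g_I),X(s=\textit{done})\rangle$ succeeds exactly when the first visit to $g_I$ is at *win*.

Consider one excursion from the hub under action $J$. It ends on returning to the hub or on entering $g_I$. Following the bits of $I$ traverses a ladder with probability $p^I$, and any deviation fails the task at once. Whatever the policy does during the excursion,
$$\Pr(\text{success})\le\omega q^{I+J},\qquad\Pr(\text{failure})\ge\omega^2(q^{2J}+q^{2I}),$$
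with equality if it follows the bits.

Playing $J=I$ and following the bits therefore succeeds eventually with probability $1/(1+2\omega)$. For $J\ne I$, the ratio of success to failure in an excursion is at most $q^{|I-J|}/\omega\le\omega$. Summing over excursions, a policy that never plays $I$ at the hub succeeds with probability at most $\omega$. Its regret is at least $1-3\omega>\zeta$. A restricted $(2,\zeta,\delta)$-optimal agent must thus afford at least a $1-\delta$ fraction of the actions at the hub.

**Converse.** For each pair $(s,g)$, choose a maximal family of rules whose exit laws are pairwise more than $\zeta/n$ apart in $\ell_1$. A volume bound gives at most $(3n/\zeta)^m$ rules per pair. Afford their actions. Replacing each rule of an optimal policy by a nearest retained rule changes the law of the record by at most $\zeta/2$ in TV. ∎
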